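# RELIABLE ROUTING WITHOUT INDEPENDENCE: CASCADE FEEDBACK CAN FORCE EXHAUSTIVE SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When links fail independently, a learner that sees only the first failed link of each attempt can find a nearly optimal route in polynomially many rounds, because overlapping routes share information. We show that under correlated failures this sharing can vanish completely. We construct networks with link set $E$ and a set $\Pi$ of $|E|^{\Omega(H)}$ admissible routes of length at most $H$, specified by a delay budget and a cost budget. Any one of these routes can be planted with reliability at least $0.99$. All the others then have reliability at most $0.01$ and produce *exactly the same* feedback distribution, whichever route was planted. Consequently, no learner beats enumeration, and the minimax regret is $\Theta(\min\{T,\sqrt{|\Pi|T}\})$ with universal constants. This determines the worst-case complexity of combinatorial cascading bandits without independence: $|E|^{\Theta(H)}$ rounds at constant accuracy. Under semi-bandit feedback, the same instances take polynomially many rounds, and every instance takes at most $|E|^{O(\sqrt H)}$. The proof combines Reed–Solomon product codes with Grothendieck's inequality to cancel all the information carried by route overlap.

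## 1 INTRODUCTION

In online reliable routing, a learner repeatedly chooses a route, and an attempt succeeds only if all its links work. Semi-bandit feedback reports the state of every chosen link. Cascade feedback reports only where the attempt stopped (Kveton et al., 2015a;b). There may be exponentially many routes, so efficient learning depends on using one route to learn about others.

With independent links this is possible under both feedback models, for any set of admissible routes (Kveton et al., 2015b; Wang & Chen, 2017; Liu et al., 2022). Particular algorithms can still be slow. Anonymous (2026) shows that Thompson sampling (TS) can take factorially long to select a good route, and removes this *compositional discovery barrier* on a family of instances by calibrating the prior. That barrier comes from how the algorithm selects routes, and it is the same under both feedback models.

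Links that share a conduit, a power supply or a radio channel do not fail independently. Kveton et al. (2015b) call independence the strongest assumption of their model, and describe it as critical and hard to eliminate. This raises two questions. *Is there a discovery barrier that no prior and no algorithm can remove?* And *does it depend on the feedback model?*

We answer the first question with a lower bound that matches enumeration. Our routes are the words of an error-correcting code, and every link is shared by a huge number of them. One failure mechanism favors a hidden route. On its own, it would reveal where each selected route agrees with the hidden one. We show that failure mechanisms of very small total probability can cancel this signal exactly, for all other routes at once.

The answer to the second question is yes. The table gives the worst-case number of rounds needed to find a route whose reliability is within a small constant of the best.

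| Link failures | Semi-bandit | Cascade |
|---|---|---|
| Independent (earlier work) | polynomial | polynomial |
| Arbitrarily correlated (this paper) | $\lvert E\rvert^{O(\sqrt H)}$ | $\lvert E\rvert^{\Theta(H)}$ |

We make three contributions.

1. We construct $|E|^{\Omega(H)}$ routes that are exactly indistinguishable under cascade feedback, apart from one planted route, at a reliability gap arbitrarily close to one (Theorem 1 and Corollary 1).
2. We deduce tight bounds on discovery time and minimax regret for these route sets (Theorem 2).
3. We separate the two feedback models, both on these instances and in the worst case (Propositions 1 and 2).

## 2 Related Work

**Cascading feedback and reliable routing.** Kveton et al. (2015b) introduce the model we use, with an arbitrary feasible set of link tuples. For independent links they prove regret $O(\sqrt{H|E|T\log T/\mu^\star}+|E|)$, where $\mu^\star$ is the best reliability. Wang & Chen (2017) and Liu et al. (2022) sharpen this guarantee. The obstacle to dependence that Kveton et al. mention is computational, whereas ours is statistical. Awerbuch & Mansour (2003) give competitive algorithms for adversarial link failures.

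**Exploration difficulty in combinatorial TS.** Zhang & Combes (2021) and Anonymous (2026) prove long delays for TS with particular priors. Changing the sampling rule or the prior avoids them (Zhang & Combes, 2024; Anonymous, 2026). Our bounds hold for every learner, including TS with the correct joint prior.

**Indistinguishable actions.** The closest lower bound is due to Han et al. (2021). For nonlinear rewards with end-to-end feedback, they construct mixtures under which all suboptimal actions look alike, and we follow this template. Their constants depend on the action size in a way they leave open. Our constants are universal, and our learner also sees the position of the failure.

**Approximate inclusion–exclusion.** The probability that $H$ events all occur is determined, up to a constant error, by their joint probabilities of order $O(\sqrt H)$ (Linial & Nisan, 1990; Buhrman et al., 1999). Proposition 2 is a direct application. It shows that hiding a route by matching low-order marginals cannot give an exponent above $O(\sqrt H)$. To pass this limit, we combine three classical tools: product codes, Grothendieck's sine argument (Grothendieck, 1953; see Alon & Naor, 2006), and the power series that corrects an approximate idempotent in a Banach algebra.

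## 3 Problem Formulation

The learner knows a directed network with link set $E$ and a set $\Pi$ of admissible source–goal routes, each with at most $H\le |E|$ links. Parallel links are allowed. They can be removed by subdivision, at the price of doubling $H$.

**Reliability and regret.** In round $t$, a vector $X_t\in\{0,1\}^E$ is drawn from an unknown law $\mathcal D$, independently of earlier rounds. Its coordinates may be arbitrarily dependent. The reliability of $\pi$ is $\mu(\pi)=\Pr(X_{e,t}=1\text{ for all }e\in\pi)$. With $\mu^\star=\max_{\pi\in\Pi}\mu(\pi)$, the regret is
$$R(T)=\mathbb E\sum_{t=1}^T\big(\mu^\star-\mu(\pi_t)\big).$$
The discovery time of a route $x$ is $\tau_x=\inf\{t:\pi_t=x\}$.

**Feedback models.** Under semi-bandit feedback, the learner sees $X_{e,t}$ for every $e\in\pi_t$. Under cascade feedback, it sees the position of the first failed link, or the symbol $\top$ if the attempt succeeds. We call the distribution of this observation the *feedback law* of the route. Learners may be randomized and computationally unbounded.

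## 4 An Intrinsic Discovery Barrier

### 4.1 Product-Code Traps

Fix integers $d\ge2$ and $1\le k\le L\le q$, where $q$ is a prime power. Put
$$\theta=k/L,\qquad m=L^{d-1},\qquad N=q^k.$$
Let $C\subset\mathbb F_q^L$ be the Reed–Solomon code, consisting of the evaluations of polynomials of degree less than $k$ at $L$ fixed points. It has $N$ words, and a nonzero word has fewer than $\theta L$ zeros.

A *line* of the grid $[L]^d$ is obtained by fixing all coordinates but one. There are $dm$ lines. The $m$ lines in the first direction are called *rows*.

**Definition 1 (Product-code trap).** The network is a series of $H=(d+1)m$ stages. It begins with one *masking stage* for each line and ends with one *check stage* for each row. Every stage has $N$ parallel links, labeled by the words of $C$. A link thus assigns symbols to the points of its line. A route is admissible if no two of its links assign different symbols to the same point.

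Admissible routes correspond to arrays $y\in\mathbb F_q^{[L]^d}$ whose restriction $y_\ell$ to every line $\ell$ lies in $C$. These arrays form a vector space, and
$$|E|=HN,\qquad |\Pi|=N^{k^{d-1}}.\tag{1}$$
Equivalently, $\Pi$ is the set of all paths that meet one additive delay budget and one additive cost budget (Appendix A).

### 4.2 A General Masking Bound

We will plant the all-zero route. Let $Y=\Pi\setminus\{0\}$. The following norm bounds the probability mass needed to cancel a signal on $Y$.

**Definition 2 (Masking norm).** A *test of size $r\ge 0$* is a function $g(y)=\prod_{i=1}^r f_i(y_{\ell_i})$, where the lines $\ell_i$ are distinct and $f_i:C\to[0,1]$. For $h:Y\to\mathbb R$, define
$$\|h\|=\inf\Big\{\sum_j|c_j|(1+r_j):\ h=\sum_jc_jg_j\text{ on }Y,\ \ g_j\text{ a test of size }r_j\Big\},$$
where the sums are finite.

The indicator of a single route is a test, so $\|h\|$ is finite. A product of tests of sizes $r$ and $r'$ is a test of size at most $r+r'$. Hence
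$$\max_Y|h|\le\|h\|,\qquad\|1\|=1,\qquad\|hh'\|\le\|h\|\,\|h'\|.\tag{2}$$

A *regime* is a finite nonnegative measure on $\{0,1\}^E$. Its *stopping mass* for route $y$ at a given stage is the measure of the outcomes in which $y$ first fails there. Stopping masses add when regimes are added.

**Lemma 1 (Masking).** Fix a check stage and suppose $\|h\|<b$. There is a regime of total mass less than $b$ whose stopping mass, for $y\in Y$, equals $h(y)$ plus a constant at that stage and is constant in $y$ at every other stage. In this regime, the links of any one check stage work or fail together.

*Proof sketch.* A test is the survival probability of a route under a product law. Adding $r$ further product laws makes the total survival mass of every masking prefix independent of the route. An outage at the chosen stage is then attached either to the first law or to the other $r$, according to the sign of the coefficient. Appendix B.1 gives the full proof. □

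For $A\subseteq[L]^d$, let
$$Z_A(y)=L^{-d}\,\big|\{i\in A:y_i=0\}\big|$$
be the agreement of $y$ with the planted route on $A$. The central fact is that these functions have small masking norm, which is much stronger than having small values.

**Lemma 2 (Agreement is cheap to mask).** If $\eta:=28d\sqrt\theta\le1/4$, then $\|Z_A\|\le2\eta$ for every $A$.

*Proof sketch.* Let $z=Z_{[L]^d}$. Averaging over one coordinate at a time writes $Z_A(1-z)$ as a sum of $d$ averages of inner products, each involving two lines. One vector in each inner product has length at most $\sqrt\theta$, so Grothendieck's argument gives $\|Z_A(1-z)\|\le\eta$. On $Y$ we have $z<1/2$, so $z$ is a convergent power series in $z(1-z)$. The series fails to equal $z$ only at the planted route. Appendix B.2 gives the full proof. □

### 4.3 Discovery-Time and Regret Lower Bounds

**Theorem 1 (Exact indistinguishability).** Let $\gamma\in(0,1/4]$, and consider a product-code trap with
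$$\theta\le\Big(\frac{\gamma^2}{2240\,d}\Big)^2.\tag{3}$$
There are distributions $Q_0,Q_1$ on $\{1,\dots,H,\top\}$ with $Q_0(\top)\le\gamma$ and $Q_1(\top)\ge1-\gamma$ that have the following property. For every $x\in\Pi$, there is a law $\mathcal D_x$ under which $x$ has feedback law $Q_1$ and every other admissible route has feedback law $Q_0$.

*Proof sketch.* The main regime checks one random point and stops the routes that disagree with $x$ there. A rare second regime checks many points and stops the routes that agree with $x$ at any of them. This cancels the first-order signal, and it harms $x$ little because a route can fail only once per round. By Lemma 2, the remaining signal has small norm, and Lemma 1 removes it. Appendix C.1 gives the full proof. □

**Theorem 2 (Exhaustive search is optimal).** On a trap satisfying (3), the following hold under cascade feedback.

(a) For every learner, some $x$ satisfies $\mathbb E[\tau_x]\ge(|\Pi|+1)/2$ under $\mathcal D_x$.

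(b) For every learner and every $T$, some $x$ satisfies, under $\mathcal D_x$,
$$\Pr(\tau_x\le T)\le\frac T{|\Pi|},\qquad R(T)\ge(1-2\gamma)\,T\Big(1-\frac T{|\Pi|}\Big).$$

(c) There is a universal constant $C_0$ such that, for every $T$,
$$\frac1{16}\min\big\{T,\sqrt{|\Pi|T}\big\}\ \le\ \inf_{\text{learner}}\ \sup_{\mathcal D}R(T)\ \le\ C_0\min\big\{T,\sqrt{|\Pi|T}\big\}.$$

*Proof sketch.* Until it selects $x$, the learner sees independent samples from $Q_0$. For (c), mixing $\mathcal D_x$ with stage-wide outages embeds the standard hard instances of a bandit with $|\Pi|$ arms. Appendix C.2 gives the full proof. □

Trying the routes in random order attains (a). An algorithm that treats routes as unrelated arms and ignores failure positions attains (c). These conclusions hold even though there are far more routes than links.

**Corollary 1 (Size of the barrier).** Fix $\gamma\in(0,1/4]$ and $\delta\in(0,1)$.

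(a) There is $c>0$ such that, for every sufficiently large $H$, some trap satisfying (3) has route length at most $H$ and
$$|E|\le\exp(H^\delta),\qquad|\Pi|\ge|E|^{cH}.$$

(b) For infinitely many $H$, some trap satisfying (3) has route length $H$ and
$$|E|\le\exp\big((\log H)^{O(1/\delta)}\big),\qquad|\Pi|\ge|E|^{H^{1-\delta}}.$$

Appendix A gives the parameters. Every route set has $|\Pi|\le(|E|+1)^H$, so the exponent in (a) is optimal up to a constant factor.

## 5 Discovery under Semi-Bandit Feedback

Observing the links beyond the first failure removes the barrier on these instances.

**Proposition 1 (The same instances are easy).** Under semi-bandit feedback, there is a learner that, for each law $\mathcal D_x$ constructed in Theorem 1, identifies $x$ with probability at least $1-\alpha$ in $O(|E|H^4\log(|E|/\alpha))$ rounds.

*Proof sketch.* At every check stage, the link of $x$ has the smallest marginal failure probability, by a margin of $\Omega(H^{-2})$. Appendix D gives the full proof. □

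The separation persists when the failure law is arbitrary.

**Proposition 2 (General semi-bandit bound).** Let $\varepsilon,\alpha\in(0,1/2]$. For every route set, there is a semi-bandit learner that, under every law $\mathcal D$, returns an $\varepsilon$-optimal route with probability at least $1-\alpha$ after
$$|E|^{O(\sqrt{H\log(1/\varepsilon)})}\,\varepsilon^{-2}\log(2/\alpha)$$
rounds.

*Proof sketch.* Estimate the joint success probability of every small set of links that lies on a route. Insert these estimates into a polynomial that approximates the AND function, and return the route with the largest value. Appendix D gives the full proof. □

## 6 Discussion and Conclusion

Without independence, cascade feedback can make route overlap useless. The resulting barrier is caused by censored observations, so no prior calibration or sampling rule removes it. Any guarantee for general combinatorial cascading bandits that improves on enumeration must restrict either the failure law or the feasible set.

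Our results have three limits. First, the construction needs constraints on routes, so it does not cover the case where $\Pi$ contains all simple paths of a graph. Second, the number of links is superpolynomial in $H$, and the constant $c$ is very small. Whether a linear exponent is possible with polynomially many links remains open. Third, we do not prove that the exponent in Proposition 2 is tight.

## A Properties of the Trap and Proof of Corollary 1

**Product codes.** The admissible arrays form the $d$-fold product of $C$. Dimensions and minimum distances multiply under products of linear codes (MacWilliams & Sloane, 1977, Chapter 18). Hence $|\Pi|=q^{k^d}$, which gives (1), and a nonzero array has at least $(L-k+1)^d$ nonzero entries. With $z=Z_{[L]^d}$, it follows that
$$z(y)\le1-(1-\theta)^d\le d\theta\qquad(y\in Y).\tag{4}$$
Every link lies on an admissible route. Indeed, constant words belong to $C$, so we may copy the link's label onto all parallel lines.

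**Two budgets.** Represent symbols by the integers $0,\dots,q-1$. Number the consistency requirements $j=0,1,\dots$, and let $s_j$ be the difference of the two symbols compared by requirement $j$. Since $|s_j|<q$, the sum $\sum_jq^js_j$ vanishes only if every $s_j$ does. Otherwise the first nonzero $s_j$ would be divisible by $q$.

This sum has the form $\sum_{e\in\pi}t_e$ for integers $t_e$. Choose $M>\max_e|t_e|$, and give link $e$ delay $M+t_e$ and cost $M-t_e$. A path is admissible exactly when its total delay and total cost are both at most $HM$.

**Proof of Corollary 1.** Take $q$ to be a power of two in $[L,2L)$. Whenever $N\ge H$, (1) gives $|E|\le N^2$ and $|\Pi|\ge|E|^{k^{d-1}/2}$.

For (a), fix $d$ with $1/(d-1)<\delta$. Let $L$ be the largest integer with $(d+1)L^{d-1}\le H$, and let $k$ be the largest integer allowed by (3). As $H\to\infty$, we have $k=\Theta(L)$. Thus $k^{d-1}=\Omega(H)$, and eventually $N\ge H$ and $\log|E|=O(L\log L)\le H^\delta$.

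For (b), let $b=\lceil2/\delta\rceil\ge3$, $k=d^b$, and $L=\lceil(2240/\gamma^2)^2d^{b+2}\rceil$. Then (3) holds. As $d\to\infty$,
$$\log H=(b+2+o(1))\,d\log d,\qquad\log N=\Theta(d^b\log d),\qquad k^{d-1}=H^{b/(b+2)-o(1)}.$$
For large $d$, we therefore have $N\ge H$ and $\log|E|\le(\log H)^b$. Since $2/(b+2)<\delta$, we also have $k^{d-1}/2\ge H^{1-\delta}$. □

## B Masking Analysis

### B.1 Proof of Lemma 1

Choose a representation of $h$ with cost less than $b$. By additivity, it suffices to treat one term $cg$ using mass $|c|(1+r)$. Write $g(y)=\prod_{i=1}^rf_i(y_{\ell_i})$, with the lines listed in the order of their masking stages.

**Masking stages.** Define laws $P_0,\dots,P_r$ under which the masking links are independent. Under $P_j$, the link labeled $\sigma$ at stage $\ell_i$ works with probability
$$\begin{cases}1,&i<j,\\1-f_i(\sigma),&i=j,\\f_i(\sigma),&i>j.\end{cases}$$
All other masking links always work.

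Consider a prefix of the masking stages that contains $\ell_1,\dots,\ell_s$ and no later $\ell_i$. Abbreviate $f_i=f_i(y_{\ell_i})$. Under $P_0+\dots+P_r$, route $y$ survives this prefix with mass
$$\prod_{i\le s}f_i+\sum_{j=1}^s(1-f_j)\prod_{j<i\le s}f_i+(r-s)=1+r-s,$$
because the sum telescopes. Stopping masses at masking stages are differences of these quantities, so they do not depend on $y$. The mass that survives all masking stages is $g(y)$ under $P_0$, and $1-g(y)$ under $P_1+\dots+P_r$.

**Check stages.** If $c>0$, let all links of the chosen check stage fail under $P_0$. If $c<0$, let them fail under $P_1,\dots,P_r$ instead. In all other cases, check links work.

The regime $|c|(P_0+\dots+P_r)$ has mass $|c|(1+r)$. Its stopping mass at the chosen stage is $cg(y)$ if $c>0$, and $|c|(1-g(y))=cg(y)+|c|$ if $c<0$. At the other check stages it is zero. □

### B.2 Proof of Lemma 2

**Inner products.** Let $u,v$ map $C$ into the unit ball of a Euclidean space. We first show that, for any lines $\ell,\ell'$, possibly equal,
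$$\big\|\,y\mapsto\langle u(y_\ell),v(y_{\ell'})\rangle\,\big\|\le28.\tag{5}$$
By adding one new coordinate for the vectors $u(\sigma)$ and another for the vectors $v(\sigma')$, we may assume that all are unit vectors without changing $\langle u(\sigma),v(\sigma')\rangle$.

Let $\mathcal K$ be the convex hull of the functions $f(\sigma)f'(\sigma')$ with $f,f':C\to\{-1,1\}$. This set is compact, symmetric about zero, and closed under pointwise products. For a standard Gaussian vector $\xi$, put
$$\kappa(\sigma,\sigma')=\mathbb E\big[\operatorname{sgn}\langle\xi,u(\sigma)\rangle\,\operatorname{sgn}\langle\xi,v(\sigma')\rangle\big].$$
Then $\kappa\in\mathcal K$. A random hyperplane separates two unit vectors with probability equal to their angle divided by $\pi$, so $\kappa=\frac2\pi\arcsin\langle u,v\rangle$. Therefore
$$\langle u,v\rangle=\sin\frac{\pi\kappa}2=\sum_{j\ge0}\frac{(-1)^j(\pi/2)^{2j+1}}{(2j+1)!}\,\kappa^{2j+1}\ \in\ \sinh(\pi/2)\,\mathcal K.$$
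A sign function is a difference of two indicators. Hence $f(y_\ell)f'(y_{\ell'})$ is a signed sum of four tests of size at most two, and has norm at most $12$. Since $12\sinh(\pi/2)<28$, (5) follows.

**Decomposition along lines.** Let $p_i=\mathbf 1\{y_i=0\}$. Normalize inner products on the grid and on each line as averages. Let $M_t$ be the operator that averages over coordinate $t$. We have $p_i^2=p_i$, and $M_1\cdots M_d\,p$ is the constant array with value $z$. Telescoping gives
$$Z_A(1-z)=\big\langle\mathbf 1_Ap,\,(I-M_1\cdots M_d)p\big\rangle=\sum_{t=1}^d\big\langle\mathbf 1_Ap,\,M_1\cdots M_{t-1}(I-M_t)p\big\rangle.$$
The $t$-th summand is the average of
$$\big\langle(\mathbf 1_Ap)|_\ell,\ p|_{\ell'}-\bar p_{\ell'}\big\rangle$$
over pairs of lines $\ell,\ell'$ in direction $t$ that share coordinates $t+1,\dots,d$. Here $\bar p_{\ell'}$ is the mean of $p$ on $\ell'$, and both lines are indexed by coordinate $t$.

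The first vector depends only on $y_\ell$ and has length at most one. The second depends only on $y_{\ell'}$, and its squared length is $\bar p_{\ell'}(1-\bar p_{\ell'})$. This is at most $\theta$, because $\bar p_{\ell'}$ equals one for the zero word and is below $\theta$ for every other word of $C$. By (5) and the triangle inequality,
$$\|Z_A(1-z)\|\le28d\sqrt\theta=\eta\qquad\text{for every }A.\tag{6}$$

**Removing the factor $1-z$.** Put $w=z(1-z)$, so that $\|w\|\le\eta\le1/4$. By (4), $z\le d\theta<1/2$ on $Y$. Thus $z$ is the smaller root of $z(1-z)=w$, and on $Y$,
$$z=\frac{1-\sqrt{1-4w}}2=\sum_{j\ge1}\frac1j\binom{2j-2}{j-1}w^j.$$
The coefficients are positive, and $\mathbb R^Y$ is finite-dimensional. By (2), the series converges in norm and
$$\|z\|\le\frac{1-\sqrt{1-4\eta}}2\le2\eta\le\frac12.$$
Finally, $Z_A=Z_A(1-z)+Z_Az$. So (2) and (6) give $\|Z_A\|\le\eta+\frac12\|Z_A\|$, that is, $\|Z_A\|\le2\eta$. □

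## C Discovery-Time and Regret Analysis

### C.1 Proof of Theorem 1

Set $\rho=\gamma^2/40$ and $\beta=\lceil3/\gamma\rceil\le4/\gamma$. Condition (3) gives $2\eta\le\rho$, so Lemma 2 yields $\|Z_A\|\le\rho$ for every $A$.

Number the rows $1,\dots,m$ in the order of their check stages. Let $a_j(y)$ be the fraction of zeros in row $j$, and put $Z_j=(a_1+\dots+a_j)/m$, with $Z_0=0$. Each $a_j$ is a test of size one. Each $Z_j$ equals $Z_A$, where $A$ is the union of the first $j$ rows. Hence $\|a_j\|\le2$ and $\|Z_j\|\le\rho$.

We first construct $\mathcal D_0$ from three parts.

**Filter regime, of mass one.** Draw a uniform point of the grid. At the check stage of its row, exactly the links with a nonzero symbol at that point fail. All other links work. Route $0$ always succeeds, and route $y$ succeeds with mass $z(y)$. The stopping mass at check stage $j$ is $(1-a_j)/m$.

**Decoy regime, of mass $1/\beta$.** Draw $\beta$ independent uniform points. A check link fails exactly when its label is zero at some drawn point of its row. All masking links work. Given this regime, a route survives the first $j$ check stages with probability $(1-Z_j)^\beta$. The stopping mass at check stage $j$ is therefore
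$$\frac{(1-Z_{j-1})^\beta-(1-Z_j)^\beta}\beta=\frac{a_j}m\,G_j,\qquad G_j=\frac1\beta\sum_{s=0}^{\beta-1}(1-Z_{j-1})^s(1-Z_j)^{\beta-1-s}.$$

**Correction regimes.** The filter and the decoy together have stopping mass $1/m-h_j$ at check stage $j$, where $h_j=a_j(1-G_j)/m$. Expanding the products in $G_j$, and using (2) and $\beta\rho\le1$, gives
$$\|1-G_j\|\le(1+\rho)^{\beta-1}-1\le2\beta\rho.$$
Consequently,
$$\|h_j\|\le\frac{4\beta\rho}m\le\frac{2\gamma}{5m}<\frac\gamma{2m}.$$
For each $j$, add the regime that Lemma 1 provides for $h_j$ at check stage $j$. These regimes have total mass less than $\gamma/2$. Every stopping mass of the resulting sum is constant on $Y$.

**Normalization.** The total mass $W$ satisfies $1\le W\le1+5\gamma/6$. Let $\mathcal D_0$ be the sum of all the regimes divided by $W$. All routes in $Y$ have the same probability of stopping at each stage, so they have a common feedback law $Q_0$. Let $Q_1$ be the feedback law of route $0$. Since $z\le\rho$ on $Y$,
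$$Q_0(\top)\le\rho+\frac{5\gamma}6\le\gamma,\qquad Q_1(\top)\ge\frac1W\ge1-\gamma.$$

**Translation.** To sample from $\mathcal D_x$, draw an outcome from $\mathcal D_0$. At each stage with line $\ell$, give link $\sigma$ the state of link $\sigma-x_\ell$. Route $y$ under $\mathcal D_x$ then behaves as route $y-x$ does under $\mathcal D_0$. Since $\Pi$ is a vector space, $y-x\in Y$ for every admissible $y\ne x$. □

### C.2 Proof of Theorem 2

Write $K=|\Pi|$. By (3), $K\ge q\ge L\ge1/\theta\ge7$.

**Discovery.** Run the learner in an auxiliary process in which every selection returns an independent sample from $Q_0$. By Theorem 1, this process can be coupled to the process under $\mathcal D_x$ so that they select the same routes up to and including round $\tau_x$. Thus $\tau_x$ has the same law in both.

In the auxiliary process, the finite times among $(\tau_x)_{x\in\Pi}$ are distinct positive integers. Hence
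$$\sum_x\mathbb E[\tau_x]\ge\frac{K(K+1)}2,\qquad\sum_x\Pr(\tau_x\le T)\le T.$$
Each round before $\tau_x$ incurs regret at least $1-2\gamma$. Averaging over $x$ proves (a) and (b).

**Minimax lower bound.** For a distribution $Q$ on $\{1,\dots,H,\top\}$, let $\mathcal S(Q)$ be the law that draws $J\sim Q$ and fails exactly the links of stage $J$, or no links if $J=\top$. Under this law, every route has feedback law $Q$. Put $\Delta=\frac14\min\{1,\sqrt{K/T}\}$ and consider
$$\Delta\,\mathcal D_x+\big(\tfrac12-\Delta\big)\mathcal S(Q_0)+\tfrac12\,\mathcal S(Q_1).$$
The feedback from $y$ is distributed as a sample from $Q_B$, where $B$ is Bernoulli with mean $\frac12+\Delta\mathbf 1\{y=x\}$. Every $y\ne x$ has gap at least $(1-2\gamma)\Delta\ge\Delta/2$.

We now use the argument of Auer et al. (2002). Let $n_x$ count the selections of $x$ in $T$ rounds. Let $\mathbb E_x$ refer to the instance above, and $\mathbb E_*$ to the process in which all the Bernoulli means are $1/2$. By data processing, each selection of $x$ contributes at most $-\frac12\log(1-4\Delta^2)\le4\Delta^2$ to the relative entropy. The chain rule and Pinsker's inequality give
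$$\mathbb E_xn_x\le\mathbb E_*n_x+T\Delta\sqrt{2\,\mathbb E_*n_x}.$$
Averaging over $x$ and using concavity,
$$\frac1K\sum_x\mathbb E_xn_x\le\frac TK+T\Delta\sqrt{\frac{2T}K}\le T\Big(\frac17+\frac{\sqrt2}4\Big)\le\frac T2.$$
Some $x$ therefore has $R(T)\ge\Delta T/4$, which is the lower bound in (c).

**Minimax upper bound.** A $K$-armed bandit with rewards in $[0,1]$ admits regret $O(\sqrt{KT})$ with a universal constant (Audibert & Bubeck, 2009). Apply this to the success indicators of the routes. Together with $R(T)\le T$, it gives the upper bound. □

## D Proofs of Propositions 1 and 2

**Proof of Proposition 1.** By translation, it suffices to analyze $x=0$. Consider a link at check stage $j$ whose label has a fraction $a$ of zeros. Its marginal failure probability is $(\varphi(a)+c_j)/W$, where
$$\varphi(a)=\frac{1-a}m+\frac{1-(1-a/m)^\beta}\beta$$
is the contribution of the filter and the decoy. The contribution $c_j$ of the correction regimes does not depend on the label, by Lemma 1. Since $\beta\ge2$,
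$$\varphi'(a)=-\frac{1-(1-a/m)^{\beta-1}}m\le-\frac a{m^2}.$$
The planted link has $a=1$, and every other link has $a\le\theta\le1/2$. As $W\le2$, the planted link has the smallest failure probability at its stage, by a margin of at least $3/(16m^2)$.

For each check link, select a route containing it $O(m^4\log(|E|/\alpha))$ times. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$ the empirically best link at every check stage is the planted one. These links give all rows of $x$. □

**Proof of Proposition 2.** We use the following result of Buhrman et al. (1999). There is a multilinear polynomial $P=\sum_Ic_I\prod_{i\in I}u_i$ of degree $r=O(\sqrt{H\log(1/\varepsilon)})$ such that
$$\Big|P(u)-\prod_{i=1}^Hu_i\Big|\le\frac\varepsilon4\qquad\text{for all }u\in\{0,1\}^H.$$
Möbius inversion gives $|c_I|\le2^{|I|+1}$, so $\sum_I|c_I|\le B:=2(2H+2)^r$.

Substitute the link states of a route into $P$, padding shorter routes with ones, and take expectations. Up to error $\varepsilon/4$, this expresses $\mu(\pi)$ as a known linear combination of joint success probabilities of sets of at most $r$ links on $\pi$. The absolute values of the coefficients sum to at most $B$.

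There are at most $S=(|E|+1)^r$ such sets over all routes. For each one, select a route containing it $n=\lceil8B^2\varepsilon^{-2}\log(2S/\alpha)\rceil$ times. With probability at least $1-\alpha$, every joint success probability is estimated within $\varepsilon/(4B)$. Every reliability is then estimated within $\varepsilon/2$, so the route with the largest estimate is $\varepsilon$-optimal. Since $H\le|E|$, the total number of rounds $Sn$ has the stated order. □
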